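\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\renewcommand{\thefootnote}{\dag}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\nabla}
\newcommand{\tx}{\tilde x}
\newcommand{\pf}{\noindent{\bf Proof:}\ }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Exponential convergence of a projection-free dynamics:\\ a corrected theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Ni, Qiu and Xiao that every trajectory of their projection-free primal-dual dynamics converges exponentially to the solution of a constrained composite optimization problem. The theorem is false as stated: it fails on every instance with an active inequality constraint. We prove a corrected version by a short Lyapunov argument. Exponential convergence requires that the multiplier of each active constraint be positive initially exactly when it is positive at the optimum. This condition is also sufficient if the gradients satisfy a Lipschitz bound at the optimal point, and an explicit trajectory shows that no weaker H\"older bound will do. The proof consists of one dissipation inequality and one cross term. It extends to polyhedral regularizers and to nonunique multipliers.
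\end{abstract}

\section{INTRODUCTION}

Composite optimization asks for the minimum of $f(x)+\varphi(Tx)$, where $f$ is a differentiable cost and $\varphi$ is a convex regularizer. Regularized estimation and consensus optimization are typical sources of such problems. The proximal augmented Lagrangian (PAL)\footnote{Acronyms used in this paper. PAL: proximal augmented Lagrangian. KKT: Karush-Kuhn-Tucker. LICQ: linear independence constraint qualification.} of Dhingra et al.\ \cite{dhingra} replaces $\varphi$ by its Moreau envelope, so that a primal-dual gradient flow can be applied.

Inequality constraints bring in multipliers that must stay nonnegative. One approach builds a positive part into the Lagrangian. For the resulting flow, Qu and Li \cite{qu} proved exponential stability under affine constraints, and Tang et al.\ \cite{tang} proved semi-global exponential stability under convex constraints. Both use a quadratic Lyapunov function with a primal-dual cross term. For PAL flows, see the Lyapunov analysis in \cite{ding} and the use of Hoffman's error bound in \cite{ozaslan}. A second approach makes the velocity of each multiplier proportional to the multiplier itself, as in the work of D\"urr and Ebenbauer \cite{durr}. The rates of such mirror-type methods are known to be sensitive to degeneracy at the boundary \cite{azizian}, and strict complementarity underlies recent linear rates for related discrete methods \cite{dingyang,hou}.

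Ni, Qiu and Xiao \cite{ni} combine the PAL with the second approach. Their main result \cite[Theorem 4.5]{ni} asserts exponential convergence from every initial state with nonnegative inequality multipliers. Its proof rests on \cite[Lemma 4.1]{ni}, according to which the PAL is strongly concave in all the multipliers. However, the PAL is affine in the multipliers of the equality and inequality constraints, and the theorem itself turns out to be false. We therefore cannot prove it as printed, and we prove a corrected statement instead. We know of no earlier correction. The contributions are the following.
\begin{itemize}
\item Firstly, under the assumptions of \cite{ni}, a necessary condition for exponential convergence is derived. For positive initial multipliers it is strict complementarity. Three scalar examples exhibit three separate failures of the original statement.
\item Secondly, this condition is proved sufficient under a Lipschitz bound on the gradients at the optimal point. The proof needs no saddle point lemma, conjugate function, invariance principle or matrix inequality, and it uses no result of \cite{ni}.
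\item Lastly, the equivalence is extended to a class of nonsmooth regularizers that includes the $\ell_1$ norm, with no constraint qualification.
\end{itemize}
The ingredients of the proof are not new. The energy is a repaired form of the one in \cite{ni}, with the classical logarithmic term of Volterra. The treatment of the proximal block follows \cite{dhingra}, and the cross term comes from \cite{qu,tang}. The simplification comes from putting only the active constraints into the cross term, after which every error term is bounded by a single dissipation rate. Unlike \cite{tang}, we do not compute the constants in terms of the data.

Section \ref{prel} collects standard facts and Section \ref{prob} states the problem. Section \ref{main} contains the convergence analysis, Section \ref{examples} gives the counterexamples, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prel}

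The norm $\|\cdot\|$ is Euclidean, the relations $\succeq,\preceq,\succ$ are componentwise, and $\supp\lambda=\{i\mid\lambda_i\ne0\}$.

Let $\varphi:\R^m\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Its subdifferential $\partial\varphi$ is monotone and has a closed graph. For $\mu>0$, the Moreau envelope $\varphi_\mu(u)=\min_y\{\varphi(y)+\|y-u\|^2/(2\mu)\}$ is continuously differentiable and satisfies \cite{bauschke}
\begin{equation}\label{moreau}
\n\varphi_\mu(u)\in\partial\varphi\big(u-\mu\n\varphi_\mu(u)\big).
\end{equation}

Put $D(a,c)=a\ln(a/c)-a+c$ for $a,c>0$, and $D(0,c)=c$ for $c\ge0$. If $a>0$, then $D(a,c)\to\infty$ as $c\to0$. The inequality $\ln u\le u-1$ gives
\begin{equation}\label{breg}
0\le D(a,c)\le (a-c)^2/c\qquad(a\ge0,\ c>0).
\end{equation}

Barbalat's lemma \cite{khalil} says that a uniformly continuous function $\psi$ on $[0,\infty)$ tends to zero if $\int_0^t\psi$ has a finite limit. Hoffman's bound \cite{hoffman}, needed only in Section \ref{ext}, says the following. If $P$ is a polyhedron, $\Phi$ is affine and $\mathcal M=\{u\in P\mid\Phi(u)=0\}$ is nonempty, then there is $H$ with $\dist(u,\mathcal M)\le H\|\Phi(u)\|$ for all $u\in P$.

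\section{Problem formulation}\label{prob}

Consider the problem
\begin{equation}\label{P}
\underset{x\in\R^n}{\rm minimize}\ \ f(x)+\varphi(Tx)\qquad{\rm subject\ to}\quad g(x)\preceq0,\quad Ax=b,
\end{equation}
where $T\in\R^{m\times n}$, $A\in\R^{s\times n}$, the function $\varphi$ is as in Section \ref{prel}, and $g=(g_1,\dots,g_r)^\top$ has convex, continuously differentiable components. As in \cite{ni}, an optimal solution $x^*$ is taken to exist. We do not need the rank condition imposed there on $T$. The active set is $J=\{i\mid g_i(x^*)=0\}$. A \emph{KKT multiplier} is a triple $(\lambda^*,\nu^*,w^*)$ with $\lambda^*\succeq0$, $\supp\lambda^*\subseteq J$, $w^*\in\partial\varphi(Tx^*)$ and
\begin{equation}\label{kkt}
\n f(x^*)+T^\top w^*+A^\top\nu^*+\sum_{i\in J}\lambda_i^*\n g_i(x^*)=0.
\end{equation}
The next three assumptions are those of \cite{ni}.

\begin{assumption}\label{A1}
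$f$ is continuously differentiable and $\alpha$-strongly convex, with $\alpha>0$.
\end{assumption}

\begin{assumption}\label{A2}
$\varphi$ is subdifferentiable on $\R^m$, and there is $\ell>0$ such that $(d-d')^\top(y-y')\le\|y-y'\|^2/\ell$ whenever $d\in\partial\varphi(y)$ and $d'\in\partial\varphi(y')$.
\end{assumption}

\begin{assumption}[LICQ]\label{A3}
The rows of $A$ and the vectors $\n g_i(x^*)$, $i\in J$, are linearly independent.
\end{assumption}

Assumption \ref{A2} is a Lipschitz condition. Indeed, for any $u$ and any $e\in\partial\varphi(u)$,
\begin{equation}\label{chain}
d'^\top(y-y')+d^\top(u-y)\le\varphi(u)-\varphi(y')\le e^\top(u-y')\le d'^\top(u-y')+\|u-y'\|^2/\ell.
\end{equation}
So $(d-d')^\top(u-y)\le2(\|u-y\|^2+\|y-y'\|^2)/\ell$, and the choice $u=y+\ell(d-d')/4$ yields
\begin{equation}\label{lip}
\|d-d'\|\le(4/\ell)\|y-y'\|.
\end{equation}
Thus $\varphi$ is continuously differentiable, and by the KKT theorem, LICQ provides exactly one KKT multiplier.

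Since \cite{ni} also describes $\varphi$ as non-differentiable, one of its two requirements on $\varphi$ must be relaxed. Our main theorem keeps Assumption \ref{A2} as it stands. Section \ref{ext} covers the other reading, in which Assumption \ref{A2} is imposed only on $\dom\varphi$.

The last assumption does not appear in \cite{ni}. It holds whenever the gradients are locally Lipschitz, and Example \ref{ex3} shows that it cannot be omitted.

\begin{assumption}\label{A4}
There is $K$ such that, for all $x$ near $x^*$,
\[
\|\n f(x)-\n f(x^*)\|+\sum_{i\in J}\|\n g_i(x)-\n g_i(x^*)\|\le K\|x-x^*\|.
\]
\end{assumption}
By continuity, this bound then holds on every bounded set, with a larger $K$.

\section{Optimization dynamics and convergence analysis}\label{main}

\subsection{The dynamics and its energy}

Fix $\mu,\eta_1,\dots,\eta_r>0$. The PAL of \eqref{P} is
\[
\mathscr L_\mu=f(x)+\varphi_\mu(Tx+\mu w)+\lambda^\top g(x)+\nu^\top(Ax-b)-\tfrac\mu2\|w\|^2.
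\]
With $p=\n\varphi_\mu(Tx+\mu w)$, the dynamics of \cite{ni} reads
\begin{subequations}\label{dyn}
\begin{align}
\dot x&=-\n f(x)-T^\top p-A^\top\nu-\sum\nolimits_{i=1}^r\lambda_i\n g_i(x),\label{dx}\\
\dot\lambda_i&=\frac{\lambda_i}{1+\eta_i\lambda_i}\,g_i(x),\qquad i=1,\dots,r,\label{dl}\\
\dot\nu&=Ax-b,\\
\dot w&=\mu(p-w).\label{dw}
\end{align}
\end{subequations}
The right-hand side is continuous where all $1+\eta_i\lambda_i>0$, so solutions exist. A \emph{trajectory} is any maximal solution $z=(x,\lambda,\nu,w)$ with $\lambda(0)\succeq0$. We say that $x(t)\to x^*$ \emph{exponentially} if the trajectory exists for all $t\ge0$ and $\|x(t)-x^*\|\le Me^{-\kappa t}$ for some $M,\kappa>0$, which may depend on the trajectory. The assertion of \cite[Theorem 4.5]{ni} is that Assumptions \ref{A1}--\ref{A3} make this happen on every trajectory.

Two observations will be used throughout. First, \eqref{dl} has the form $\dot\lambda_i=a_i(t)\lambda_i$ with $a_i$ continuous. Hence $\lambda(t)\succeq0$, and the set
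\[
S=\supp\lambda(t)
\]
does not depend on $t$. Second, \eqref{moreau} and \eqref{dw} give
\begin{equation}\label{incl}
p=w+\dot w/\mu\in\partial\varphi(Tx-\dot w).
\end{equation}
Write $\tx=x-x^*$. For any $w^\circ\in\partial\varphi(Tx^*)$, monotonicity gives $(p-w^\circ)^\top(T\tx-\dot w)\ge0$, that is,
\begin{equation}\label{mono}
(w-w^\circ)^\top\dot w+\|\dot w\|^2/\mu\le(p-w^\circ)^\top T\tx.
\end{equation}

Given a KKT multiplier, write $z^*=(x^*,\lambda^*,\nu^*,w^*)$ and $(\tx,\tilde\lambda,\tilde\nu,\tilde w)=z-z^*$. Define the energy $V$ and the dissipation rate $Q$ by
\begin{align*}
V&=\tfrac12\big(\|\tx\|^2+\|\tilde\nu\|^2+\|\tilde w\|^2\big)+\sum_{i=1}^r\Big(\frac{\eta_i}2\tilde\lambda_i^2+D(\lambda_i^*,\lambda_i)\Big),\\
Q&=\alpha\|\tx\|^2+\|\dot w\|^2/\mu+\sum_{i\notin J}|g_i(x^*)|\,\lambda_i.
\end{align*}
Note that $V\ge c\|z-z^*\|^2$ with $c=\frac12\min\{1,\eta_1,\dots,\eta_r\}$.

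\begin{lemma}\label{L1}
Let Assumption \ref{A1} hold, and take a KKT multiplier with $\supp\lambda^*\subseteq S$. Then $\dot V\le-Q$, the trajectory exists for all $t\ge0$, and $x(t)\to x^*$. Moreover, $\|z\|\le R$ and $\lambda_i\ge1/R$ for $i\in\supp\lambda^*$, where $R$ depends on the trajectory only through an upper bound for $V(0)$.
\end{lemma}

\pf For $i\in S$, the $i$th summand of $V$ has derivative $\tilde\lambda_i(\eta_i+1/\lambda_i)\dot\lambda_i=\tilde\lambda_ig_i(x)$. For $i\notin S$, the summand and $\tilde\lambda_i$ both vanish. Hence $\dot V=\tx^\top\dot x+\tilde\lambda^\top g(x)+\tilde\nu^\top A\tx+\tilde w^\top\dot w$. Inserting \eqref{dx} and using \eqref{kkt}, we get
\begin{align*}
\dot V={}&-\tx^\top[\n f(x)-\n f(x^*)]+\big[\tilde w^\top\dot w-(p-w^*)^\top T\tx\big]\\
&+\sum_{i=1}^r\lambda_i\big[g_i(x)-\n g_i(x)^\top\tx\big]-\sum_{i=1}^r\lambda_i^*\big[g_i(x)-\n g_i(x^*)^\top\tx\big].
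\end{align*}
The first term is at most $-\alpha\|\tx\|^2$, and the second is at most $-\|\dot w\|^2/\mu$ by \eqref{mono}. By convexity of the $g_i$, the second line is at most $\lambda^\top g(x^*)-\lambda^{*\top}g(x^*)=\lambda^\top g(x^*)$. This proves $\dot V\le-Q$.

The bounds involving $R$ follow from $V\le V(0)$, and they imply global existence. Finally, $\alpha\int_0^\infty\|\tx\|^2dt\le V(0)$ and $\dot x$ is bounded, so $\tx\to0$ by Barbalat's lemma.
\epf

The next lemma identifies the obstruction to an exponential rate.

\begin{lemma}\label{L2}
Let Assumption \ref{A1} hold and let $\partial\varphi(Tx^*)\ne\emptyset$. If $x(t)\to x^*$ exponentially, then some KKT multiplier satisfies $\supp\lambda^*=S\cap J$.
\end{lemma}

\pf The functions $\dot\nu=A\tx$ and $g_i(x(t))$, $i\in J$, are integrable on $[0,\infty)$. In particular $\nu$ has a limit $\nu^*$. For $i\in S$,
\[
\frac{d}{dt}(\ln\lambda_i+\eta_i\lambda_i)=g_i(x),
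\]
so $\lambda_i$ has a positive limit if $i\in J$ and tends to zero if $i\notin J$. Thus $\lambda$ has a limit $\lambda^*\succeq0$ with support $S\cap J$.

It remains to find $w^*$. Fix $w^\circ\in\partial\varphi(Tx^*)$ and put $\rho=1+\|w-w^\circ\|^2$. Substituting $p=w+\dot w/\mu$ in \eqref{mono} and using Young's inequality gives
\[
\dot\rho+\|\dot w\|^2/\mu\le\big(\|T\tx\|+\|T\tx\|^2/\mu\big)\rho.
\]
By Gr\"onwall's inequality $w$ is bounded, and then $\int_0^\infty\|\dot w\|^2dt<\infty$. The whole trajectory is now bounded, so $\dot z$ is bounded and uniformly continuous. Barbalat's lemma gives $\dot x\to0$ and $\dot w\to0$. Passing to the limit in \eqref{incl} and \eqref{dx} along times at which $w$ converges, say to $w^*$, we obtain $w^*\in\partial\varphi(Tx^*)$ and \eqref{kkt}.
\epf

\subsection{Exponential convergence}

The corrected form of \cite[Theorem 4.5]{ni} is the following.

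\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold, let $(\lambda^*,\nu^*,w^*)$ be the KKT multiplier, and put $\Omega=\supp\lambda^*$. Consider a trajectory of \eqref{dyn}, with $S=\supp\lambda(0)$.

{\rm(1)} If $\Omega\subseteq S$, then $x(t)\to x^*$.

{\rm(2)} If $x(t)\to x^*$ exponentially, then $S\cap J=\Omega$.

{\rm(3)} Conversely, if $S\cap J=\Omega$ and Assumption \ref{A4} holds, then $\|z(t)-z^*\|\le Me^{-\kappa t}$ for all $t\ge0$. The factor $M$ depends on the trajectory, but the exponent $\kappa>0$ does not.
\end{theorem}

\pf Parts (1) and (2) follow from Lemmas \ref{L1} and \ref{L2}, since the multiplier is unique. For part (3), let $C$ denote constants that depend on the trajectory only through an upper bound for $V(0)$. As $\lambda$ is bounded, the definition of $Q$ gives
\begin{equation}\label{small}
\|\tx\|+\|\dot w\|+\sum_{i\notin J}\lambda_i\le C\sqrt Q.
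\end{equation}
What $Q$ misses is measured by the residual
\begin{equation}\label{v}
v=\n f(x^*)+T^\top w+A^\top\nu+\sum_{i\in J}\lambda_i\n g_i(x^*)
=T^\top\tilde w+A^\top\tilde\nu+\sum_{i\in J}\tilde\lambda_i\n g_i(x^*).
\end{equation}

(i) \emph{The cross term $v^\top\tx$ dissipates $v$.} From \eqref{dyn},
\begin{align*}
\dot x+v&=\n f(x^*)-\n f(x)-T^\top\dot w/\mu-\sum_{i\in J}\lambda_i[\n g_i(x)-\n g_i(x^*)]-\sum_{i\notin J}\lambda_i\n g_i(x),\\
\dot v&=T^\top\dot w+A^\top A\tx+\sum_{i\in J}\dot\lambda_i\n g_i(x^*).
\end{align*}
For $i\in J$ we have $|\dot\lambda_i|\le|g_i(x)|/\eta_i\le C\|\tx\|$. By \eqref{small} and Assumption \ref{A4}, both right-hand sides have norm at most $C\sqrt Q$. Therefore
\begin{equation}\label{cross}
\frac d{dt}(v^\top\tx)=-\|v\|^2+v^\top(\dot x+v)+\dot v^\top\tx\le-\tfrac12\|v\|^2+CQ.
\end{equation}

(ii) \emph{Together, $Q$ and $v$ control $V$.} By \eqref{incl} and \eqref{lip},
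\[
\|\tilde w\|\le\|\dot w\|/\mu+(4/\ell)\|T\tx-\dot w\|\le C\sqrt Q.
\]
By \eqref{v} and LICQ, it follows that $\|\tilde\nu\|+\sum_{i\in J}|\tilde\lambda_i|\le C(\|v\|+\sqrt Q)$. The term $D(\lambda_i^*,\lambda_i)$ is at most $R\tilde\lambda_i^2$ for $i\in\Omega$, by \eqref{breg}. It equals $\lambda_i\le CQ$ for $i\notin J$. It vanishes for $i\in J\setminus\Omega$, because $S\cap J=\Omega$. These bounds, with \eqref{small}, give the first of the estimates
\begin{equation}\label{bounds}
V\le C(Q+\|v\|^2),\qquad |v^\top\tx|\le CV.
\end{equation}
The second is immediate from \eqref{v} and $V\ge c\|z-z^*\|^2$.

(iii) Fix one $C\ge1$ valid in \eqref{cross} and \eqref{bounds}, and set $\varepsilon=1/(2C)$ and $W=V+\varepsilon v^\top\tx$. Then $V/2\le W\le3V/2$, and Lemma \ref{L1} gives
\begin{equation}\label{decay}
\dot W\le-\tfrac12Q-\tfrac\varepsilon2\|v\|^2\le-\varepsilon^2V\le-\tfrac23\varepsilon^2W.
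\end{equation}
Hence $V(t)\le3V(0)e^{-2\varepsilon^2t/3}$. In particular $V\le1$ after a finite time. Restarting the argument there gives an exponent that is the same for all the trajectories in question.
\epf

\begin{remark}\label{R1}\rm
If $J\ne\emptyset$, one can always choose $\lambda(0)\succeq0$ with $S\cap J\ne\Omega$. By part (2), the statement of \cite{ni} thus fails on every instance with an active inequality constraint. For the natural initialization $\lambda(0)\succ0$, part (1) always gives convergence. Under Assumption \ref{A4}, that convergence is exponential if and only if strict complementarity holds, that is, $\lambda_i^*>0$ for all $i\in J$. If $J=\emptyset$ and there is no equality constraint, then step (ii) gives $V\le CQ$ directly, and the original statement is true without Assumption \ref{A4}.
\end{remark}

\subsection{Nonsmooth regularizers and nonunique multipliers}\label{ext}

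Assumptions \ref{A2} and \ref{A3} entered the estimates only in step (ii). The first can be weakened as follows, and the second can be dropped.

\begin{assumption}\label{A5}
The set $\partial\varphi(Tx^*)$ is a nonempty polyhedron. There is $K$ such that $\dist(d,\partial\varphi(Tx^*))\le K\|y-Tx^*\|$ for all $y$ near $Tx^*$ and all $d\in\partial\varphi(y)$.
\end{assumption}

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}, \ref{A4} and \ref{A5}, a trajectory of \eqref{dyn} has $x(t)\to x^*$ exponentially if and only if some KKT multiplier satisfies $\supp\lambda^*=S\cap J$.
\end{theorem}

\pf Necessity is Lemma \ref{L2}. For sufficiency, let constants depend on the trajectory. By Lemma \ref{L1}, the trajectory is bounded and $\lambda_i\ge1/R$ on $S\cap J$, so \eqref{small} and \eqref{cross} hold as before. Let
\[
P=\{(\bar\lambda,\bar\nu,\bar w)\mid\bar\lambda\succeq0,\ \supp\bar\lambda\subseteq S\cap J,\ \bar w\in\partial\varphi(Tx^*)\},
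\]
let $\Phi(\bar\lambda,\bar\nu,\bar w)$ be the left-hand side of \eqref{kkt} at this triple, and let $\mathcal M$ be the set of zeros of $\Phi$ in $P$. Let $U(t)$ be the infimum of $V(t)$ over the multipliers in $\mathcal M$. Neither $Q$ nor $v$ depends on the choice of multiplier, and neither does the constant in $|v^\top\tx|\le CV$. Hence $|v^\top\tx|\le CU$, and Lemma \ref{L1} gives $U(t')\le U(t)-\int_t^{t'}Q$ for $t\le t'$.

Since $p$ is bounded, \eqref{incl} and Assumption \ref{A5} give $\dist(p,\partial\varphi(Tx^*))\le C\|T\tx-\dot w\|$ at all times. So there is $\hat w\in\partial\varphi(Tx^*)$ with $\|w-\hat w\|\le C\sqrt Q$. Let $\hat\lambda$ be $\lambda$ with its entries outside $J$ set to zero. Then $(\hat\lambda,\nu,\hat w)\in P$, and $\Phi$ takes the value $v+T^\top(\hat w-w)$ there. By Hoffman's bound, some element of $\mathcal M$ lies within $C(\|v\|+\sqrt Q)$ of this point. Estimating $V$ for that element as in step (ii) yields $U\le C(Q+\|v\|^2)$.

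Step (iii) now applies to $W=U+\varepsilon v^\top\tx$, with \eqref{decay} in integrated form: $W(t')\le W(t)-\frac23\varepsilon^2\int_t^{t'}W$. Since $W\ge0$, it is nonincreasing, and so $(1+\frac23\varepsilon^2)W(t+1)\le W(t)$. As $\|\tx\|^2\le2U\le4W$, the claim follows.
\epf

\begin{remark}\label{R2}\rm
Assumption \ref{A5} holds for every polyhedral $\varphi$, because then $\partial\varphi(y)\subseteq\partial\varphi(Tx^*)$ for $y$ near $Tx^*$.

It also holds if Assumption \ref{A2} is imposed only on $\dom\varphi$, a reading that admits the indicator function used in \cite[Section 5]{ni}. In that case \eqref{chain} holds for $u\in\dom\varphi$, and its upper bound on $\varphi(u)$ shows, by lower semicontinuity, that $\dom\varphi$ is closed. Suppose $y'$ were a relative boundary point. A supporting normal $q$ at $y'$ could be chosen with $q^\top(u-y')<0$ for some $u\in\dom\varphi$. Replacing $d'$ by the subgradient $d'+\tau q$ and letting $\tau\to\infty$ would give $\varphi(u)=-\infty$. So $\dom\varphi$ is affine, parallel to a subspace $E$ with orthogonal projector $\Pi$. The choice $u=y+\ell\,\Pi(d-d')/4$ gives $\|\Pi(d-d')\|\le(4/\ell)\|y-y'\|$. Hence $\partial\varphi(y')=d'+E^\perp$, and Assumption \ref{A5} follows.
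\end{remark}

\section{Examples}\label{examples}

Each example below satisfies Assumptions \ref{A1}--\ref{A3} and contradicts \cite[Theorem 4.5]{ni}. In all of them $n=m=1$, $T=1$, $\varphi=0$ and $x^*=0$, so $p=0$ and $w$ does not affect the other variables. If a non-differentiable regularizer is wanted, take instead $Tx=(x,0)^\top$ and let $\varphi$ be the indicator function of $\R\times\{0\}$. This $\varphi$ satisfies Assumption \ref{A2} on its domain, and $T^\top p=0$, so the equations for $x,\lambda,\nu$ are unchanged.

\begin{example}[A multiplier started at zero]\label{ex1}\rm
Minimize $\frac12(x-1)^2$ subject to $x\le0$, and let $\lambda(0)=0$. Then $\lambda\equiv0$ and $\dot x=1-x$, so $x(t)$ tends to the infeasible point $1$.
\end{example}

\begin{example}[No strict complementarity]\label{ex2}\rm
Minimize $\frac12x^2$ subject to $x\le0$, and take any $\lambda(0)>0$. Then
\[
\dot x=-x-\lambda,\qquad\frac d{dt}(\ln\lambda+\eta\lambda)=x.
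\]
If $x$ decayed exponentially, $\lambda$ would have a positive limit. Then $\dot x$ would have a negative limit, which is incompatible with $x\to0$. So no trajectory with $\lambda(0)>0$ converges exponentially.
\end{example}

\begin{example}[A H\"older gradient]\label{ex3}\rm
Fix an integer $k\ge1$, and minimize $f$ subject to $x=0$, where
\[
f'(x)=\sign(x)\Big[(k+1)|x|^{\frac{k+2}{k+1}}+\frac1k|x|^{\frac k{k+1}}\Big].
\]
The derivative $f'$ is continuous, and for $x\neq0$ the arithmetic-geometric mean inequality gives
\[
f''(x)=(k+2)|x|^{\frac1{k+1}}+\frac1{k+1}|x|^{-\frac1{k+1}}\ge2.
\]
Thus $f$ is $2$-strongly convex. The equations $\dot x=-f'(x)-\nu$, $\dot\nu=x$ have the solution
\[
x(t)=-(1+t)^{-(k+1)},\qquad\nu(t)=\frac1k(1+t)^{-k},
\]
which converges only polynomially, although $S\cap J=\Omega=\emptyset$. Here $f'$ is locally H\"older with exponent $k/(k+1)$. So Assumption \ref{A4} cannot be replaced by a H\"older bound with any exponent below one.
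\end{example}

\section{Conclusions}\label{concl}

The dynamics of \cite{ni} does not converge exponentially in the generality claimed there. Given a Lipschitz bound on the gradients at the optimum, it does so exactly when the initial and optimal multipliers have the same support on the active set. This support condition is necessary in every instance, and the Lipschitz bound cannot be relaxed to a H\"older bound. Strong concavity in the multipliers plays no role: the energy dissipates the primal error, the proximal residual and the inactive multipliers, and one cross term accounts for the rest.

\end{document}
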